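# Hardness of Learning Juntas and Decision Trees from Subexponential LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Vardi showed that logarithmic juntas and polynomial-size decision trees are hard to learn if learning with errors (LWE) with polynomial modulus is subexponentially hard. We show that the modulus can be lowered to 2. A polynomial-time learner for $(\log N)$-juntas on $N$ variables, even an improper one, would solve learning parity with noise (LPN) in dimension $n$, at some constant noise rate, in time $2^{O(n^{0.83})}$. The best known running time is $2^{O(n/\log n)}$. The result is in the distribution-free realizable PAC model and extends to decision trees and DNFs.

If LPN remains this hard at noise rate $n^{-\tau}$ for some $\tau>0$, then $\omega(\log N/\log\log N)$-juntas have no polynomial-time learner, and $(\log N)$-juntas require time $N^{\Omega(\log\log N)}$. Our hard distributions lie in $\mathbb F_2$-subspaces of polylogarithmic dimension, and both bounds are tight for such distributions.

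The main ingredient is an encryption scheme whose decryption reads only a constant number of bits per noisy parity. We build it from a tensor that Strassen introduced for matrix multiplication.

## 1 Introduction

A function on $\{0,1\}^N$ is a $\kappa$-junta if some $\kappa$ input bits determine its value. Such a function has a decision tree with at most $2^\kappa$ leaves. Juntas and trees of this size can be learned from random examples in time $N^{O(\kappa)}$ [EH89]. No polynomial-time algorithm is known for $\kappa=\log N$.

Applebaum, Barak and Wigderson [ABW10] derived hardness from a planted-subgraph assumption combined with an assumption on local pseudorandom generators. Vardi [Var26] derived it from one standard assumption, the subexponential hardness of LWE with modulus $n^2$. His reduction replaces a ciphertext by tables of partial inner products, so that decryption reads few entries. It depends on the noise being tiny compared with the modulus. Decryption then never errs, and the labels are exactly those of a junta.

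The case of modulus 2, which is LPN, has long been linked to juntas. Feldman, Gopalan, Khot and Ponnuswami [FGKP09] reduced uniform-distribution learning of juntas and DNFs to learning noisy parities. We give a reduction in the other direction, from standard LPN to distribution-free learning of noiseless juntas. Here "standard" means uniform dense equations, an unrestricted secret and independent noise of constant rate.

To our knowledge, this assumption was not known to imply hardness for juntas, decision trees, or even polynomial-size DNFs. Other lower bounds for DNFs use random $K$-SAT [DSS16], local pseudorandom generators [DV21], or LPN with sparse equations [ABCM25]. Dense LPN with noise $n^{-\tau}$ is known to give weak pseudorandom functions in $\mathsf{NC}^1$ [DJK25], which is a much larger class.

**Polynomial-time hardness.** Put

$$\alpha=\tfrac13\log_3 2=0.2103\ldots,\qquad \beta_0=\frac1{1+\alpha}=0.8262\ldots,$$

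and fix $\beta\in(\beta_0,1)$. If LPN has no $2^{O(n^\beta)}$-time algorithm at any constant noise rate, then $\Omega(\log N)$-juntas are not learnable in polynomial time (Theorem 3.1). Hardness at noise rate $n^{-\tau}$ lowers the junta size to $\omega(\log N/\log\log N)$ (Theorem 3.2).

**Quantitative lower bounds and comparison with upper bounds.** Under the constant-noise assumption, a learner that draws polynomially many examples needs time $N^{(\log N)^{\Omega(1)}}$. Under the assumption with noise $n^{-\tau}$, every learner for $(\log N)$-juntas needs time $N^{\Omega(\log\log N)}$.

These bounds are smaller than those that [Var26] obtains from LWE. For the second bound, this is unavoidable with tables of parities. Proposition 3.4 gives a matching algorithm for every linear encoding of polylogarithmically many bits.

**Implications for other moduli and other classes.** The proof works for every modulus $2\le q\le\operatorname{poly}(n)$. For $q=n^2$ and Gaussian noise, it allows a modulus-to-noise ratio of $\omega(\sqrt{\log n})$, where [Var26] uses $\Theta(n^{3/2})$ (Theorem 3.3). Our lower bounds also apply to decision trees, bounded-width DNFs, intersections of sparse halfspaces, and sparse polynomials of bounded degree (Corollary 3.5).

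**Organization.** Section 2 gives the assumptions and the model. The results are in Section 3, an outline of the argument is in Section 4, and open problems are in Section 5. The appendices contain the proofs.

## 2 Preliminaries

**Notation.** Logarithms have base 2 unless another base is shown, and $[\ell]=\{1,\ldots,\ell\}$. The LPN or LWE dimension is $n$, and the learning problem has $N$ variables.

### 2.1 LPN and our assumptions

**Parameters and distributions.** Let $2\le q\le\operatorname{poly}(n)$ be an efficiently computable modulus, and let $\chi$ be a noise distribution on $\mathbb Z_q$. For $s\in\mathbb Z_q^n$, each call to the oracle $\mathcal L_s$ returns an independent pair

$$(a,\ \langle a,s\rangle+e),\qquad a\text{ uniform in }\mathbb Z_q^n,\quad e\sim\chi .$$

The oracle $\mathcal U$ returns independent uniform elements of $\mathbb Z_q^n\times\mathbb Z_q$.

We assume that $\chi$ can be sampled within total variation distance $2^{-n}$ in time $\operatorname{poly}(n)$. Our reductions run in time $2^{o(n)}$, so the total sampling error is exponentially small and we ignore it.

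LPN with noise rate $\eta$ is the case $q=2$ with $\Pr[e=1]=\eta$. An algorithm *solves* LPN if, for all large $n$ and every $s$, it recovers $s$ from $\mathcal L_s$ with probability at least $2/3$.

**Two hardness assumptions.** Fix a rational $\beta\in(\beta_0,1)$, for example $\beta=0.83$.

**Assumption 2.1 (constant noise).** For every constant $\eta\in(0,1/2)$, no randomized algorithm solves LPN with noise rate $\eta$ in time $2^{O(n^\beta)}$.

**Assumption 2.2 (polynomially small noise).** For some rational $\tau>0$, no randomized algorithm solves LPN with noise rate $n^{-\tau}$ in time $2^{O(n^\beta)}$.

**Relation to known algorithms and earlier assumptions.** At every constant noise rate, the best known running time is $2^{O(n/\log n)}$, due to Blum, Kalai and Wasserman [BKW03]. Guessing a noiseless set of equations takes time $2^{O(\eta n)}\operatorname{poly}(n)$, so Assumption 2.2 requires $\tau<1-\beta$. Quantitative LPN assumptions of this kind appear in [YZ16, BBTV25].

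Our assumptions allow any number of samples within the time bound. The assumption in [Var26] allows only $O(n\log n)$ samples and any $\beta>1/2$. We claim no implication between that assumption and ours.

### 2.2 PAC learning

We use the model of [Var26]. A learner receives independent examples $(x,f(x))$, where $f$ belongs to the target class and $x$ has an arbitrary distribution on $\{0,1\}^N$. With probability at least $9/10$, it must output a hypothesis of error at most $1/10$. The hypothesis may lie outside the class.

The learner has *time* $T(N)$ if it produces a hypothesis in $T(N)$ steps and the hypothesis can be evaluated in $T(N)$ steps. By using a clock, we may assume that this bound, and any bound on the number of examples, also holds on inputs that are not realizable.

## 3 Results

### 3.1 Juntas under constant-noise LPN

**Theorem 3.1.** Suppose that Assumption 2.1 holds and $\kappa(N)=\Omega(\log N)$.

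1. There is no polynomial-time learner for $\kappa(N)$-juntas.
2. For every constant $0<\gamma<(1+\alpha)\beta-1$, no learner for $\kappa(N)$-juntas both draws $\operatorname{poly}(N)$ examples and runs in time $N^{(\log N)^\gamma}$.

If the assumption holds for every $\beta<1$, then the second part applies with $\gamma=0.21$.

### 3.2 Juntas under LPN with polynomially small noise

**Theorem 3.2.** Suppose that Assumption 2.2 holds.

1. If $\kappa(N)=\omega(\log N/\log\log N)$, there is no polynomial-time learner for $\kappa(N)$-juntas.
2. There is no learner for $(\log N)$-juntas with time $N^{(\tau/40)\log\log N}$.

Both statements hold even if the learner is given a linear subspace of $\mathbb F_2^N$, of dimension at most $\log^2N$, that contains the support of the distribution.

### 3.3 Juntas under LWE with an arbitrary modulus

Let $c_q=\lfloor q/2\rfloor$. For $x\in\mathbb Z_q$, let $\operatorname{rd}(x)=0$ if $x$ is at least as close to $0$ as to $c_q$ in circular distance, and let $\operatorname{rd}(x)=1$ otherwise. The *failure rate* of $\chi$ is

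$$\eta(\chi)=\max_{\mu\in\{0,1\}}\ \Pr_{e\sim\chi}\bigl[\operatorname{rd}(e+\mu c_q)\ne\mu\bigr].$$

For LPN this is the noise rate.

**Theorem 3.3.** Let $\eta(\chi)\le q^{-\omega(1)}$. Suppose that no $2^{O(n^\beta)}$-time algorithm distinguishes $\mathcal L_s$, with $s$ uniform, from $\mathcal U$ with advantage above $1/10$ for all large $n$. Then both conclusions of Theorem 3.1 hold.

For example, take $q=n^2$ and discrete Gaussian noise of width $q/\rho$. The failure rate is $O(e^{-\Omega(\rho^2)})$, so any $\rho=\omega(\sqrt{\log n})$ is allowed.

### 3.4 A matching upper bound

The next statement is an instance of linearization, as used for example in [AG11].

**Proposition 3.4.** Given a basis of a $D$-dimensional subspace $V\subseteq\mathbb F_2^N$, one can learn $\kappa$-juntas under every distribution on $V$ in time $\operatorname{poly}(N)\,(D+1)^{O(\kappa)}$.

Let $D=(\log N)^{O(1)}$. The running time is polynomial for $\kappa=O(\log N/\log\log N)$, and it is $N^{O(\log\log N)}$ for $\kappa=\log N$. Thus, in the subspace setting, the threshold in Theorem 3.2(1) is exact and the exponent in Theorem 3.2(2) is optimal up to a constant factor.

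### 3.5 Decision trees and other classes

**Corollary 3.5.** Each lower bound for $\kappa$-juntas in Theorems 3.1–3.3 also holds for:

- decision trees with at most $2^\kappa$ leaves;
- DNFs with at most $2^\kappa$ terms, each of width at most $\kappa$;
- intersections of at most $2^\kappa$ halfspaces, each with at most $\kappa$ nonzero weights;
- $\mathbb F_2$ polynomials and real polynomial threshold functions of degree at most $\kappa$ with at most $2^\kappa$ monomials.

In particular, Assumption 2.1 excludes polynomial-time learning of decision trees with $N$ leaves and of DNFs with $N$ terms.

## 4 Proof overview

As in [KV94, KS09, Var26], examples are ciphertexts and the target function is decryption. This section treats the case $q=2$.

**1. Block enumeration alone is too expensive.** Vardi's encoding splits a public vector into blocks. For each block, it lists the inner products with all possible secret blocks. With blocks of length $d\approx\log N$, evaluating one parity in dimension $n$ takes $n/d$ table lookups.

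To encrypt a bit under LPN, one adds it to $r$ noisy parities and decrypts by majority (cf. [GRS08]). A learner that draws $m$ examples should see no wrong label. This forces $r\gtrsim\log m/\log(1/\eta)$.

On the other hand, LPN can be solved in time $2^{O(\eta n)}\operatorname{poly}(n)$. Security against time $\operatorname{poly}(N)$ therefore forces $n/d\gg1/\eta$. The junta then has $rn/d\gg\log m$ variables, and a junta that large is trivially hard to learn from $m$ examples.

Reducing the noise helps if the number of lookups per parity can be kept constant. The next three steps achieve this.

**2. Three products give three outputs, one of them longer.** Consider

$$P_1=a_1(s_0+s_1),\qquad P_2=a_2(s_0+s_2),\qquad P_0=(a_1+a_2)s_0 .$$

These products determine

$$Z_1=P_1=a_1s_0+a_1s_1,\qquad Z_2=P_2=a_2s_0+a_2s_2,$$
$$Z_*=P_1+P_2-P_0=a_1s_1+a_2s_2 .$$

The last output is an inner product of length two. This is the identity behind the border-rank bound for Strassen's tensor [Str87]. In that setting, the terms $a_1s_1$ in $Z_1$ and $a_2s_2$ in $Z_2$ are errors that must be removed.

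**3. In a tensor power, most outputs are long.** Take the $\ell$-th tensor power and replace scalars by vectors of length $d$. We obtain $K=3^\ell$ outputs from $K$ table lookups.

Each output has a *type* $I\subseteq[\ell]$, the set of positions in which it uses $Z_*$. Its leading term is an inner product of length $d2^{|I|}$ with a secret $\sigma_I$. Most outputs have $|I|\approx\ell/3$, so this length is about $dK^\alpha$. We keep only the long outputs. A similar indexing by subsets appears in the matrix multiplication constructions of [CKSU05].

**4. A hybrid argument absorbs the error terms.** Applebaum, Cash, Peikert and Sahai [ACPS09] amortized LPN over many secrets using fast rectangular matrix multiplication [Cop82]. The polylogarithmic overhead of that algorithm exceeds the factor $\log(1/\eta)$ that we can afford.

We avoid the overhead by keeping the error terms. In an output of type $I$, they involve only secrets $\sigma_{I'}$ with $I'\supsetneq I$. We replace the noisy outputs by uniform bits in order of increasing $|I|$. When type $I$ is reached, $\sigma_I$ occurs in no remaining output of another type. The outputs of type $I$ are then ordinary LPN samples, shifted by values that the reduction knows.

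**5. Choosing the parameters.** Take $K$ and $d$ of order $\log N$. The target is an $O(K)$-junta, and a label is wrong with probability $\eta^{\Omega(K)}$. For a small enough constant $\eta$, this is below any prescribed inverse polynomial in $N$. The LPN dimension is $n\approx(\log N)^{1+\alpha}$, so time $\operatorname{poly}(N)$ is $2^{n^{\beta_0+o(1)}}$.

## 5 Discussion

The large modulus in [Var26] is not needed for superpolynomial hardness. It does affect the size of the lower bound: over $\mathbb F_2$, block enumeration of polylogarithmically many bits yields $N^{\Theta(\log\log N)}$ and no more.

Several questions remain open.

- Can $\beta_0$ be lowered to $1/2$? A black-box reduction with $\beta<1/2$, applied to the exhaustive-search learner, would solve LPN in time $2^{O(n^{2\beta})}$ and so improve on [BKW03].
- Does hardness at a single noise rate, such as $1/8$, suffice? Our constant $\eta$ depends on the exponent of the learner.
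- Can a different encoding derive an $N^{\omega(\log\log N)}$ bound for all learners from standard LPN?
- Does standard LPN imply hardness under the uniform distribution on the whole cube?

## Appendix A. Proofs

All arithmetic on vectors is over $\mathbb Z_q$. A reader interested only in LPN can set $q=2$ and $\lambda=c_q=1$, and ignore the signs.

| Symbol | Meaning |
|---|---|
| $\lambda=\lceil\log q\rceil$ | Bits per residue |
| $d\ge1$ | Block length |
| $\ell\ge9$ | Order of the tensor power |
| $K=3^\ell$ | Number of tables |
| $h=\lceil\ell/3-\sqrt\ell\,\rceil$ | Smallest size of a retained type |
| $b\ge4$ | A number with $\eta(\chi)\le2^{-b}$ |

### A.1 The bilinear forms

For $x,x'\in\{0,1,2\}$, write $x\preceq x'$ if $x=0$ or $x=x'$. Extend this order to strings coordinatewise.

The *public vector* $a$ consists of blocks $a_u\in\mathbb Z_q^d$ for $u\in\{1,2\}^\ell$. The *key* $s$ consists of blocks $s_v\in\mathbb Z_q^d$ for $v\in\{0,1,2\}^\ell$. For $j\in\{0,1,2\}^\ell$, define

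$$\hat a_j=\sum_{u\succeq j}a_u,\qquad \hat s_j=\sum_{v\preceq j}s_v,\qquad P_j=\langle\hat a_j,\hat s_j\rangle .$$

Outputs are indexed by strings $w\in\{*,1,2\}^\ell$. The *type* of $w$ is $I(w)=\{i:w_i=*\}$. Write $j\sim w$ if $j$ agrees with $w$ outside $I(w)$, and let $\nu(j)$ be the number of zeros in $j$. Set

$$Z_w=\sum_{j\sim w}(-1)^{\nu(j)}P_j. \tag{1}$$

For $I\subseteq[\ell]$, let $u|_I$ be the string obtained from $u$ by changing the entries outside $I$ to $0$. We use two kinds of longer vectors.

- The vector $\sigma_I$ is the concatenation of the blocks $s_v$ whose index $v$ has support exactly $I$. The blocks are ordered by the restriction of $v$ to $I$.
- For $w$ of type $I$, the vector $A_w$ is the concatenation of the blocks $a_u$ with $u\sim w$. The blocks are ordered by the restriction of $u$ to $I$.

Both vectors have length $d2^{|I|}$. The vectors $\sigma_I$, over all $I$, partition the coordinates of the key.

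**Lemma A.1 (Triangular form).** Let $I\subseteq[\ell]$.

1. The vectors $A_w$ with $I(w)=I$ partition the coordinates of $a$.
2. If $I(w)=I$, then $Z_w=\langle A_w,\sigma_I\rangle+R_w$, where
$$R_w=\sum_{u\sim w}\ \sum_{I'\supsetneq I}\langle a_u,s_{u|_{I'}}\rangle .$$
In particular, $Z_w$ depends on $\sigma_{I'}$ only if $I'\supseteq I$.

*Proof.* Each $u\in\{1,2\}^\ell$ satisfies $u\sim w$ for exactly one $w$ of type $I$. This proves the first part.

For the second part, expand (1). The coefficient of $\langle a_u,s_v\rangle$ is

$$\sum_{j\sim w,\ v\preceq j\preceq u}(-1)^{\nu(j)} .$$

This sum is a product of one factor for each coordinate $i$.

Suppose that $i\notin I$. Then $j_i=w_i\in\{1,2\}$. The factor is $1$ if $u_i=w_i$ and $v_i\in\{0,u_i\}$, and it is $0$ otherwise.

Suppose that $i\in I$. If $v_i=u_i$, the only choice is $j_i=u_i$, and the factor is $1$. If $v_i=0$, the choices $j_i=0$ and $j_i=u_i$ contribute $-1$ and $1$, and the factor is $0$. In the remaining case no $j_i$ is admissible.

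Hence the coefficient is $1$ when $u\sim w$ and $v=u|_{I'}$ for some $I'\supseteq I$, and it is $0$ otherwise. The terms with $I'=I$ sum to $\langle A_w,\sigma_I\rangle$, and the others sum to $R_w$. ∎

We retain the outputs in $W=\{w:|I(w)|\ge h\}$.

**Lemma A.2 (Most outputs are retained).** We have $|W|\ge7K/9$ and $2^h\ge K^\alpha2^{-\sqrt\ell}$.

*Proof.* For uniform $w$, the integer $|I(w)|$ is binomial with mean $\ell/3$ and variance $2\ell/9$. By Chebyshev's inequality, it is below $\ell/3-\sqrt\ell$ with probability at most $2/9$. The second claim follows from $K^\alpha=2^{\ell/3}$. ∎

### A.2 Encoding ciphertexts for junta learning

For a key $s$, let $\mathcal E_s$ be the following distribution on triples $(a,y,\mu)$. Choose $a$ uniformly, choose a fair bit $\mu$, and draw $e_w\sim\chi$ for each $w\in W$, all independently. Put

$$y_w=Z_w+e_w+\mu c_q\qquad(w\in W). \tag{2}$$

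We apply the block enumeration of [Var26] to the vectors $\hat a_j$. The feature vector $\Phi(a,y)$ lists, in binary, the residues

$$(y_w)_{w\in W}\qquad\text{and}\qquad X_{j,t}=\langle\hat a_j,t\rangle\quad\bigl(j\in\{0,1,2\}^\ell,\ t\in\mathbb Z_q^d\bigr).$$

For any $N\ge\lambda K(q^d+1)$, we pad this list with zeros to $N$ bits. The map $\Phi$ does not depend on the key and is computable in time $\operatorname{poly}(N)$.

**Lemma A.3 (Decryption by a junta).** For every key $s$, there is a $2\lambda K$-junta $f_s$ such that

$$\Pr_{(a,y,\mu)\sim\mathcal E_s}\bigl[f_s(\Phi(a,y))\ne\mu\bigr]\le2^{-bK/6}.$$

*Proof.* The function $f_s$ reads the $|W|\le K$ words $y_w$ and the $K$ words $X_{j,\hat s_j}$, and interprets them modulo $q$. The positions of these words depend only on $s$. It outputs the majority of the bits

$$\operatorname{rd}\Bigl(y_w-\sum_{j\sim w}(-1)^{\nu(j)}X_{j,\hat s_j}\Bigr),\qquad w\in W,$$

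with ties resolved as $0$. Thus $f_s$ is a $2\lambda K$-junta.

On the input $\Phi(a,y)$, we have $X_{j,\hat s_j}=P_j$. By (1) and (2), the bit indexed by $w$ equals $\operatorname{rd}(e_w+\mu c_q)$. Given $\mu$, these bits are independent, and each differs from $\mu$ with probability at most $2^{-b}$.

An error requires at least half of the bits to be wrong. A union bound over subsets of $W$ bounds its probability by

$$2^{|W|}\,2^{-b|W|/2}\le2^{-b|W|/4}\le2^{-bK/6}.$$

The first inequality uses $b\ge4$, and the second uses Lemma A.2. ∎

### A.3 Security of the encryption

List the subsets of $[\ell]$ of size at least $h$ as $I_1,\ldots,I_p$, in order of nondecreasing size. Note that $p\le2^\ell\le K$.

For $0\le i\le p$, define an oracle $\mathcal H_i$ as follows. It chooses a uniform key $s$ once. On each call, it draws $(a,y,\mu)\sim\mathcal E_s$ and replaces every $y_w$ with $I(w)\in\{I_1,\ldots,I_i\}$ by a fresh uniform residue.

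Thus $\mathcal H_0$ returns genuine labeled ciphertexts. Under $\mathcal H_p$, the variables $a$, $y$ and $\mu$ are uniform and independent, within each call and across calls.

**Lemma A.4 (Hybrid argument).** Suppose that an algorithm $\mathcal D$ runs in time $T'$ and satisfies

$$\Pr[\mathcal D^{\mathcal H_0}=1]-\Pr[\mathcal D^{\mathcal H_p}=1]\ge\Delta>0.$$

If $n\le d2^h$, then there is an algorithm $\mathcal B$ with running time $T'\operatorname{poly}(K,d,\lambda)$ such that, for uniform $s^*\in\mathbb Z_q^n$,

$$\Pr[\mathcal B^{\mathcal L_{s^*}}=1]-\Pr[\mathcal B^{\mathcal U}=1]\ge\Delta/K .$$

*Proof.* The algorithm $\mathcal B$ chooses $i\in[p]$ uniformly. Write $I=I_i$ and $n'=d2^{|I|}\ge n$.

**Padding the dimension.** The algorithm chooses a uniform $s'\in\mathbb Z_q^{n'-n}$ once. It maps each oracle sample $(g,z)$ to $\bigl((g,g'),\,z+\langle g',s'\rangle\bigr)$, with a fresh uniform $g'$. This turns $\mathcal L_{s^*}$ into $\mathcal L_{(s^*,s')}$, and it turns $\mathcal U$ into the uniform oracle in dimension $n'$.

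**Answering the calls of $\mathcal D$.** The algorithm chooses $\sigma_{I'}$ uniformly for every $I'\ne I$, also once. It then runs $\mathcal D$ and returns its output. Each call is answered as follows.

1. For every $w$ of type $I$, draw a padded sample $(g_w,z_w)$. Define $a$ by setting $A_w=g_w$ for these $w$. By Lemma A.1(1), this determines $a$, and $a$ is uniform.
2. Choose a fair bit $\mu$.
3. For $w$ of type $I_{i'}$ with $i'<i$, choose $y_w$ uniformly.
4. For $w$ of type $I$, put $y_w=z_w+R_w+\mu c_q$. By Lemma A.1(2), computing $R_w$ does not require $\sigma_I$.
5. For $w$ of type $I_{i'}$ with $i'>i$, compute $y_w$ by (2) with fresh noise. Here $|I_{i'}|\ge|I|$ and $I_{i'}\ne I$, so $I_{i'}\not\subseteq I$. By Lemma A.1(2), computing $Z_w$ does not require $\sigma_I$.

**The two cases.** Suppose that the oracle is $\mathcal L_{s^*}$. Then the answers have exactly the distribution of $\mathcal H_{i-1}$, with $\sigma_I=(s^*,s')$.

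Suppose that the oracle is $\mathcal U$. Then the values in step 4 are uniform and independent of everything else, so the answers have exactly the distribution of $\mathcal H_i$.

Averaging over $i$ gives a telescoping sum. The advantage is therefore at least $\Delta/p\ge\Delta/K$. ∎

### A.4 From learning to LPN

**Lemma A.5 (The reduction).** Fix a rational $\theta\in(\beta_0,1)$ and put $N=2^{\lceil n^\theta\rceil}$. Let $k=k(n)$ be an integer, computable in time $\operatorname{poly}(n)$, with

$$\frac{\log N}{\log^2n}\le k\le\log N.$$

Suppose that, for all large $n$, a learner learns $k$-juntas on $N$ variables in time $T=2^{o(n)}$ from at most $m$ examples, where

$$m\le2^{bk/(40\lambda)}. \tag{3}$$

Then, for all large $n$ and every $s^*\in\mathbb Z_q^n$, each of the following can be done in time $T\operatorname{poly}(N)$.

1. Decide whether an oracle is $\mathcal L_{s^*}$ or $\mathcal U$, with error probability at most $1/(10n)$.
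2. If $q=2$, recover $s^*$ from $\mathcal L_{s^*}$ with probability at least $9/10$.

If $q=2$, it suffices that the learner succeeds for distributions on a given subspace of dimension at most $\log^2N$.

*Proof.* **Parameters.** Let $K=3^\ell$ be the largest power of $3$ with $2\lambda K\le k$, and let $d=\lfloor\log N/(2\lambda)\rfloor$. Then $K>k/(6\lambda)$. Since $\lambda=O(\log n)$, both $K$ and $d$ are $(\log N)^{1-o(1)}$. In particular, $\ell\ge9$ for large $n$.

We have $q^d\le\sqrt N$ and $\lambda K\le\log N$. Hence $\lambda K(q^d+1)\le N$ for large $n$, and $\Phi$ is defined. By Lemma A.2 and the inequality $\theta(1+\alpha)>1$,

$$d2^h\ge(\log N)^{1+\alpha-o(1)}\ge n$$

for large $n$. Finally, (3) gives

$$(m+1)\,2^{-bK/6}\le2\cdot2^{bk/(40\lambda)-bk/(36\lambda)}\le\frac1{100} \tag{4}$$

for large $n$, because $k/\lambda\to\infty$.

**A test for the encryption.** The algorithm $\mathcal D$ turns each answer $(a,y,\mu)$ of its oracle into the example $(\Phi(a,y),\mu)$ and runs the learner. It then draws one more example and accepts if the hypothesis predicts its label.

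Consider $\mathcal H_0$ and condition on the key $s$. If each label were replaced by $f_s(\Phi(a,y))$, the examples would be independent, identically distributed and labeled by a $k$-junta. The acceptance probability would then be at least $(9/10)^2$. By Lemma A.3 and (4), the replacement changes any of the labels with probability at most $1/100$. Thus $\mathcal D$ accepts $\mathcal H_0$ with probability at least $4/5$.

Under $\mathcal H_p$, the last label is independent of the last feature vector and of the training examples. Thus $\mathcal D$ accepts with probability at most $1/2$.

Lemma A.4 now gives an algorithm $\mathcal B$ with time $T\operatorname{poly}(N)$ and advantage at least $0.3/K$. The next two steps are standard (cf. [Reg09]).

**Amplification.** Before each run of $\mathcal B$, choose a uniform $s'\in\mathbb Z_q^n$, and replace every sample $(g,z)$ in that run by $(g,z+\langle g,s'\rangle)$. This preserves $\mathcal U$. It turns $\mathcal L_{s^*}$ into an oracle with a fresh uniform secret.

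Using $O(K^2\log n)$ independent runs, estimate the acceptance probability of $\mathcal B$ on the given oracle and on a simulated copy of $\mathcal U$. By Hoeffding's inequality, both estimates have error at most $0.05/K$, except with probability $1/(10n)$. Answer $\mathcal L_{s^*}$ if the first estimate exceeds the second by more than $0.15/K$, and answer $\mathcal U$ otherwise. This proves part 1.

**Recovering the secret when $q=2$.** Fix $i\in[n]$, and replace the $i$-th coordinate of each sample vector $g$ by a fresh fair bit. If $s_i^*=0$, the resulting oracle is $\mathcal L_{s^*}$. If $s_i^*=1$, the discarded coordinate masks the label, and the resulting oracle is $\mathcal U$. Part 1 therefore determines $s_i^*$. A union bound over $i$ proves part 2.

**The subspace.** When $q=2$, the map $\Phi$ is linear. Its image contains every example, is known to the reduction, and has dimension at most $2^\ell d+K\le\log^2N$. ∎

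### A.5 Proofs of Theorems 3.1 and 3.3

In both theorems the second conclusion implies the first, so we prove the second.

Suppose that a learner for $\kappa(N)$-juntas draws at most $N^c$ examples, where $c\ge1$, and runs in time $N^{(\log N)^\gamma}$. Choose a rational $\delta\in(0,1)$ such that $\kappa(N)\ge\delta\log N$ for all large $N$. The condition on $\gamma$ lets us choose a rational $\theta$ with

$$\beta_0<\theta<\frac{\beta}{1+\gamma}.$$

Set $N=2^{\lceil n^\theta\rceil}$, $k=\lfloor\delta\log N\rfloor$ and $b=\lceil80c/\delta\rceil\lambda$. For large $n$ we have $k\ge\frac\delta2\log N$. Hence $N^c\le2^{bk/(40\lambda)}$, which is (3).

For Theorem 3.1, take $q=2$ and the constant noise rate $\eta=2^{-b}$. Lemma A.5(2) solves LPN in time

$$2^{O((\log N)^{1+\gamma})}=2^{O(n^\beta)},$$

contrary to Assumption 2.1.

For Theorem 3.3, we have $2^\lambda\le q^2$. The hypothesis $\eta(\chi)\le q^{-\omega(1)}$ therefore gives $\eta(\chi)\le2^{-b}$ for large $n$. Lemma A.5(1) gives a distinguisher with the same running time and advantage $1-o(1)$, contrary to the hypothesis. ∎

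### A.6 Proof of Theorem 3.2

Take $q=2$ and $b=\tau\log n$. Fix a rational $\theta\in(\beta_0,\beta)$ and let $N=2^{\lceil n^\theta\rceil}$. Note that $\log n\ge\log\log N$.

For part 1, suppose that a learner runs in time $N^c$. Choose a positive integer $C\ge40c/\tau$, and put

$$k=\left\lceil\frac{C\log N}{\lfloor\log n\rfloor}\right\rceil .$$

Then $k=O(\log N/\log\log N)$, so $k\le\kappa(N)$ for large $n$. Moreover, $N^c\le2^{bk/40}$, so (3) holds.

For part 2, put $k=\log N$. The learner draws at most

$$N^{(\tau/40)\log\log N}\le2^{bk/40}$$

examples, so (3) holds again.

In either case, Lemma A.5(2) solves LPN with noise rate $n^{-\tau}$ in time $2^{O(n^\theta\log n)}\le2^{O(n^\beta)}$. This contradicts Assumption 2.2. The last sentence of Lemma A.5 gives the statement about subspaces. ∎

## Appendix B. The upper bound and the corollary

### B.1 Proof of Proposition 3.4

Express each input $x\in V$ by its coordinate vector $z\in\mathbb F_2^D$ in the given basis. Every bit of $x$ is a linear form in $z$. A $\kappa$-junta is a polynomial of degree at most $\kappa$ in $x$, and hence a multilinear polynomial of degree at most $\kappa$ in $z$.

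There are $M\le(D+1)^\kappa$ possible monomials. Draw $10M+30$ examples, and use Gaussian elimination to find a polynomial of this form that agrees with all of them. The target shows that one exists.

There are $2^M$ candidate polynomials. The probability that some candidate of error above $1/10$ agrees with all the examples is at most

$$2^M(9/10)^{10M+30}<1/10.$$

The running time is $\operatorname{poly}(N,M)$. ∎

### B.2 Proof of Corollary 3.5

We use the same representations as [Var26]. Each listed class contains every $\kappa$-junta.

- A decision tree queries all the relevant variables.
- A DNF has one term for each accepting assignment to those variables.
- A CNF has one clause for each rejecting assignment. A clause on at most $\kappa$ variables is a halfspace with at most $\kappa$ nonzero weights.
- The multilinear representation over $\mathbb F_2$ or $\mathbb R$ has degree at most $\kappa$ and at most $2^\kappa$ monomials. The real representation can be thresholded at $1/2$.

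A learner for any of these classes is therefore a learner for $\kappa$-juntas, with the same running time and the same number of examples. ∎
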